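\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\eps}{\epsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\nna}{n_{\mathrm{na}}}
\newcommand{\nad}{n_{\mathrm{ad}}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Bin}{Bin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\title{Learning low-rank quantum states with few-outcome measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tomography of rank-$r$ states in dimension $d$, to accuracy $\eps$ in trace norm, when each measurement acts on at most $t$ copies and has at most $\ell$ outcomes. Lowe and Nayak proved lower bounds of $\Omega(r^2d/\eps^2)$ and $\Omega(r^2d^2/(\ell\eps^2))$ for nonadaptive single-copy measurements. We determine the nonadaptive sample complexity up to a constant factor for all $d,r,t,\ell$. In particular, both bounds hold for joint measurements on any number of copies, provided $\ell$ is polynomial in $d$.

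We also determine the adaptive sample complexity for all $d,r,t,\ell$ when $\eps=O(r^{-5})$. It can be smaller than the nonadaptive one by a factor of order $r$, whereas adaptivity gives no advantage if $t=1$ or $\ell=\infty$. This advantage requires high accuracy: every adaptive protocol needs $\Omega(r^2d/(\eps\log^2(r\ell)))$ copies.
\end{abstract}

\section{Introduction}

\subsection{State tomography with restricted measurements}

The sample complexity of tomography is the number of copies needed to estimate an unknown state on $\C^d$ to within $\eps$ in trace norm. For states of rank at most $r$ and unrestricted measurements it is $\Theta(rd/\eps^2)$~\cite{OW,Haah,SSW}. The optimal measurements act on many copies at once and have a very large number of outcomes. Each of these features may be unavailable in an experiment.

Lowe and Nayak~\cite{LN} showed that nonadaptive single-copy measurements require $\Omega(r^2d/\eps^2)$ copies, and $\Omega(r^2d^2/(\ell\eps^2))$ copies if they have at most $\ell$ outcomes. For $r=d$ they gave adaptive versions, which weaken as the set of available measurements grows. Chen, Huang, Li, Liu and Sellke~\cite{CHLLS} and Acharya, Dharmavarapu, Liu and Yu~\cite{ADLY} removed this dependence from the first and second bounds, respectively, again for $r=d$.

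A separate line of work allows measurements on $t$ copies with arbitrarily many outcomes~\cite{CLL,PSW,KLMR}. Nayak and Zhou~\cite{NZ} completed it by proving that the complexity is $\Theta(r^2d/(\eps^2\min\{r,\sqrt t\}))$, with or without adaptivity.

These results do not cover a device that processes many copies together but reads out only a few qubits. With $\ell=\mathrm{poly}(d)$ and large $t$, they leave the whole range between $rd/\eps^2$ and $r^2d/\eps^2$ open. We show that both ends of this range occur.

\subsection{Summary of results}

Let $\nna$ and $\nad$ be the nonadaptive and adaptive sample complexities for states of rank at most $r$, using measurements on at most $t$ copies with at most $\ell$ outcomes. Here $d,\ell\ge2$, $1\le r\le d$ and $1\le t\le\infty$. Throughout, $0<\eps\le\eps_0$ for a small universal constant $\eps_0$.

Let $\kappa_d$ be the largest $k\in\{1,\dots,d^2\}$ with $\binom{d^2+k-1}{k}\le\ell$, or $1$ if there is none. Thus $\kappa_d=O(1)$ when $\ell=\mathrm{poly}(d)$.

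\begin{theorem}[Nonadaptive measurements]\label{thm:na}
For all $d,r,t,\ell$,
\[
\nna=\Theta\left(\frac{r^2d}{\eps^2\min\{r,\ \sqrt t,\ \ell/d,\ \sqrt{\kappa_d}\}}\right).
\]
\end{theorem}

The adaptive complexity is governed by a different quantity. Set
\[
\beta=\ln(2+\ell/d),\qquad \mu=1+\frac tr+\frac{\beta}{\ln(2+r\beta/t)},\qquad g=\min\{r,\ \sqrt t,\ \ell/d,\ \mu\}.
\]

\begin{theorem}[Adaptive measurements]\label{thm:ad}
For all $d,r,t,\ell$,
\[
\nad=\Omega\left(\frac{r^2d}{g\eps^2}+\frac{r^3}{\sqrt{\kappa_r}\,\eps^2}\right).
\]
If $\eps\le\eps_0r^{-5}$, the matching upper bound holds.
\end{theorem}

\begin{theorem}[Adaptive measurements at low accuracy]\label{thm:low}
For all $d,r,t,\ell$,
\[
\nad=\Omega\left(\frac{r^2d}{\eps\ln^2(r\ell)}\right).
\]
\end{theorem}

Table~\ref{tab} shows two cases. For $\ell\le d$, the bound of Lowe and Nayak is optimal and needs neither the single-copy assumption nor nonadaptivity. With $rd$ outcomes and $r\le\sqrt d$, an adaptive learner attains the unrestricted rate at high accuracy, while a nonadaptive learner gains nothing from joint measurements. By Theorem~\ref{thm:low}, attaining that rate requires $\eps=O(\ln^2(d)/r)$. Some restriction on $\eps$ in Theorem~\ref{thm:ad} is therefore necessary. We do not determine $\nad$ at all intermediate accuracies.

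\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c}
Outcomes & Nonadaptive & Adaptive, $\eps\le\eps_0r^{-5}$ & Adaptive, $\eps=\eps_0$\\ \hline
$\ell\le d$ & $\Theta(r^2d^2/(\ell\eps^2))$ & $\Theta(r^2d^2/(\ell\eps^2))$ & $\Theta(r^2d^2/\ell)$\\
$rd\le\ell\le\mathrm{poly}(d)$ & $\Theta(r^2d/\eps^2)$ & $\Theta(rd/\eps^2)$ if $r\le\sqrt d$ & $\widetilde\Theta(r^2d)$
\end{tabular}
\caption{Sample complexity for $t=\infty$. The tilde hides a factor $\ln^2d$.}\label{tab}
\end{table}

\paragraph{Related work.}
Adaptivity is known to help for learning in infidelity~\cite{CHLLS} and for specially structured families of states~\cite{Goldar}. The separation here is in trace norm and assumes only a bound on the rank. The closest work technically is~\cite{NZ}, from which we take the support-rotation family and the operator in Lemma~\ref{lem:Lambda}. Bounding Fisher information through the number of outcomes follows the classical approach of Barnes, Han and \"Ozg\"ur~\cite{BHO}.

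\subsection{Overview of techniques}

Recent lower bounds~\cite{KLMR,NZ} control the Fisher information of every measurement at every state of a hard family. This cannot prove Theorem~\ref{thm:na}, since a few-outcome measurement tuned to a given support is very informative there. We instead bound the information \emph{on average} over the state. We rewrite a $k$-copy measurement as a measurement of a random $k$-subset of $j$ copies. An associated entropy increases with $j$ and never exceeds $\ln(\ell+1)$, and its increments control the average Fisher information. This is modelled on semigroup proofs of reverse log-Sobolev inequalities~\cite{BGL}.

Pointwise bounds do give Theorem~\ref{thm:ad}. The quantity $\mu$ bounds how many copies a few-outcome measurement can find in one common direction of the support. The matching algorithm first locates the support and then applies a tuned measurement, in the two-stage manner of Gill and Massar~\cite{GM}.

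For Theorem~\ref{thm:low} we condition on a small multiple of $rd$ additional, unmeasured copies. They are too few to identify the state. They do suffice to predict the outcome distribution of any one small measurement, so each outcome carries little further information. The link between prediction and mutual information is classical~\cite{YB}.

\section{Preliminaries}

\subsection{Mathematical background}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The notation $x\lesssim y$ means $x\le Cy$ for a universal constant $C$. Scalars also denote multiples of the identity, and inverses are taken on supports.

An operator on $(\C^d)^{\otimes k}$ is \emph{invariant} if it commutes with all permutations of the factors. We write $B_i$ for $B$ acting on factor $i$, and $N_u=\sum_i\kb uu_i$ for a unit vector $u$. Let $\Omega_m=\sum_{|S|=m}\Pi_S$, where $\Pi_S$ projects the factors in $S$ onto their symmetric subspace. A state is \emph{balanced} if it has rank $r$ and its nonzero eigenvalues lie in $[1/(2r),2/r]$. The estimate $\binom nk\le(en/k)^k$ gives
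\begin{equation}\label{eq:kappa}
\ln\ell\lesssim\kappa_d\ln(2+d^2/\kappa_d)\qquad\text{if }\kappa_d<d^2 .
\end{equation}

We use the following known results.

\begin{fact}[{\cite[Theorems 1.1 and 1.2]{NZ}}]\label{f:NZ}
With unrestricted outcome spaces, $\nna$ and $\nad$ are both $\Theta(r^2d/(\eps^2\min\{r,\sqrt t\}))$.
\end{fact}

\begin{fact}[{\cite[Theorem 2]{GKKT}}]\label{f:GKKT}
For $0<\delta\le1$, a state of rank at most $r$ can be estimated to within $\delta$, with probability $0.99$, from $O(r^2d/\delta^2)$ outcomes of the uniform POVM $\{d\kb vv\,\mathrm dv\}$.
\end{fact}

\begin{fact}[{\cite[Lemma 7]{Haah}}]\label{f:pack}
For $r\le d/3$ there are $\exp(\Omega(rd))$ states $P/r$, with $P$ a rank-$r$ projector, at pairwise distance $\Omega(1)$.
\end{fact}

\subsection{Few-outcome measurements}

In each round a protocol applies a POVM with at most $\ell$ outcomes to $k\le t$ fresh copies, and keeps only the outcome. An \emph{adaptive} protocol chooses $k$ and the POVM as functions of a random seed and the earlier outcomes. In a \emph{nonadaptive} protocol the seed alone fixes the list of measurements. The protocol uses at most $n$ copies in total and must output $\hat\rho$ with $\|\hat\rho-\rho\|_1\le\eps$ with probability at least $2/3$. Any larger constant probability costs a constant factor, by repetition.

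Averaging the elements of a POVM $\cM=(M_z)$ over permutations does not change its statistics, so in the lower bounds we assume they are invariant. For an invariant $M\succeq0$ and a state $\rho$, define
\[
Q=\Tr_{1,\dots,k-1}[M(\rho^{\otimes(k-1)}\otimes I)],\qquad p=\Tr(Q\rho),\qquad F(M,\rho)=\frac{k^2\|(Q-p)\rho^{1/2}\|_F^2}{p}.
\]
The outcome has probability $p$, and the derivative of $p$ in direction $\dot\rho$ is $k\Tr(Q\dot\rho)$. Terms with $p=0$ are read as zero. The function $F$ is subadditive in $M$, by the Cauchy--Schwarz inequality. Put $F(\cM,\rho)=\sum_zF(M_z,\rho)$.

\begin{lemma}[after~\cite{NZ}]\label{lem:Lambda}
Let $m=\lceil\sqrt k\rceil+1$, $w=\sqrt k+k/r$ and $\Lambda=m+(m!\,\Omega_m)^{1/m}$. Then $\Lambda$ is invariant and commutes with every invariant operator, and
\begin{equation}\label{eq:top}
k\|\rho^{1/2}Q\rho^{1/2}\|\le\Tr(\Lambda M\rho^{\otimes k}).
\end{equation}
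If $\rho$ is balanced, then $\Tr(\Lambda^m\omega)\le(C_1w)^m$ for a universal $C_1$, both for $\omega=\rho^{\otimes k}$ and for $\omega=\rho^{\otimes(k-1)}\otimes I/d$.
\end{lemma}

\begin{proof}
The first claim holds because $\Omega_m$ is an invariant linear combination of permutations. The commuting operators $(N_u-m)_+^m\preceq m!\binom{N_u}m\preceq m!\,\Omega_m$ give $N_u\preceq\Lambda$. This implies~\eqref{eq:top}, since $\rho^{1/2}Q\rho^{1/2}$ is the one-copy marginal of $(\rho^{\otimes k})^{1/2}M(\rho^{\otimes k})^{1/2}$.

For either $\omega$ we have $\Tr(\Pi_S\omega)\le(2/r)^m\binom{r+m-1}m$. Indeed, tracing one factor of $\Pi_S$ against $I/d$ leaves the symmetric projector on $m-1$ factors, multiplied by $\frac{d+m-1}{md}\le\frac{r+m-1}{mr}$. Hence $\Tr(m!\,\Omega_m\omega)\le(2e(k/m+k/r))^m$, and Minkowski's inequality finishes the proof.
\end{proof}

Suppose $M$ is supported where $\Lambda\le\lambda$. Then $Q\rho Q\preceq\|Q^{1/2}\rho Q^{1/2}\|Q\preceq(\lambda p/k)Q$ by~\eqref{eq:top}. So for any projector $R$ whose range contains that of $Q\rho Q$,
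\begin{equation}\label{eq:point}
F(M,\rho)\le k^2\Tr(Q\rho Q)/p\le k\lambda\Tr(RQ).
\end{equation}

\section{Hard families of states}

Our families $(\rho_X)$ are indexed by real $a\times b$ matrices with $a\ge b$ and $\|X\|<1/4$. Let $\cI(\cM,X)=\sum_z\|\nabla_Xp_z\|_F^2/p_z$ be the trace of the Fisher information matrix. The next lemma is a form of the van Trees argument~\cite{GL}; compare~\cite{NZ}.

\begin{lemma}\label{lem:vt}
There is a distribution $\nu$, depending only on $a,b,\eps$, with the following property. Let $(\rho_X)$ be smooth and satisfy $\|X-X'\|_1\le4b\|\rho_X-\rho_{X'}\|_1$. If a protocol learns every $\rho_X$, then its measurements $\cM_1,\cM_2,\dots$ on input $\rho_X$ satisfy
\[
\E_{X\sim\nu}\,\E\sum_i\cI(\cM_i,X)\gtrsim a^2b/\eps^2 .
\]
\end{lemma}

\begin{proof}
Let $\delta=C\eps<1/4$ for a large constant $C$, let $\sigma=\delta/(400\sqrt a)$, and let $s=\sqrt{ab}$. Let $\hat X$ minimize $\|\rho_{\hat X}-\hat\rho\|_1$ subject to $\|\hat X\|\le\delta$. If $\|X\|\le\delta$ and the protocol succeeds, then
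\[
\|\hat X-X\|_F^2\le\|\hat X-X\|\,\|\hat X-X\|_1\le16b\delta\eps\le(\sigma s/20)^2 .
\]
Let $f(X)$ be the expectation of $\hat X/\|\hat X\|_F$ on input $\rho_X$, with $0/0=0$. The inner product of this matrix with $X$ is at least $\|X\|_F-\sigma s/10$ on success and at least $-\|X\|_F$ always. Thus $\langle f(X),X\rangle\ge\|X\|_F/3-\sigma s/10$.

Now give $X$ independent $N(0,\sigma^2)$ entries, and let $\nu$ be its law conditioned on $\|X\|\le\delta$. Put $\chi(X)=\min\{1,(2-2\|X\|/\delta)_+\}$. Since $\E\|X\|\le2\sigma\sqrt a$, we have $\Pr[\chi<1]\le0.01$, and so $\E[\chi\|X\|_F]\ge(\sqrt{2/\pi}-0.1)\sigma s$. Gaussian integration by parts and $\|\nabla\chi\|_F\le2/\delta$ give
\[
\E[\chi\operatorname{div}f]=\sigma^{-2}\E[\chi\langle f,X\rangle]-\E\langle\nabla\chi,f\rangle\ge s/(10\sigma).
\]
By Cauchy--Schwarz, $(\operatorname{div}f)^2$ is at most the mean squared norm of the score of the transcript. The scores of the rounds are martingale differences, so this mean equals $\E\sum_i\cI(\cM_i,X)$. Finally, $s^2/\sigma^2\gtrsim a^2b/\eps^2$.
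\end{proof}

For $r\le d/2$, take $a=d-r$ and $b=r$. Given a unitary $U$ on $\C^d$ and a balanced state $\Sigma$ on $\C^r$, define
\begin{equation}\label{eq:fam}
V_X=U\begin{pmatrix}I\\X\end{pmatrix}(I+X^{T}X)^{-1/2},\qquad\rho_X=V_X\Sigma V_X^\dagger .
\end{equation}
The hypothesis of Lemma~\ref{lem:vt} follows from the identity
\[
\begin{pmatrix}-X&I\end{pmatrix}U^\dagger(\rho_{X'}-\rho_X)V_{X'}=(X'-X)(I+X'^TX')^{-1/2}\Sigma .
\]
A power series expansion shows that $X\mapsto V_X$ is $O(1)$-Lipschitz in Frobenius norm. Since $\dot p=2k\operatorname{Re}\Tr[(Q-p)V_X\Sigma\dot V_X^\dagger]$, we get
\begin{equation}\label{eq:IF}
\cI(\cM,X)\lesssim F(\cM,\rho_X)/r .
\end{equation}

\section{Lower bounds for nonadaptive measurements}

\subsection{An entropy bound}

Let $\psi$ be a Haar-random unit vector in $\mathcal H=\C^d\otimes\C^r$, let $\rho$ be its marginal on $\C^d$, and let $\omega_j=\E\rho^{\otimes j}$. Write $\psi^j=\psi^{\otimes j}$. Operators on copies of $\C^d$ act as the identity on the copies of $\C^r$.

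If $\Pi_j$ is the symmetric projector on $\mathcal H^{\otimes j}$, then $\E\kb{\psi^j}{\psi^j}=\Pi_j/\Tr\Pi_j$ and $\Tr\Pi_{j+1}/\Tr\Pi_j=(rd+j)/(j+1)$. In particular, $\omega_j$ is an invariant linear combination of permutations.

Let $J_j$ be the sum over $i\le j$ of the swaps of factors $i$ and $j+1$ of $(\C^d)^{\otimes(j+1)}$. It commutes with $\omega_j\otimes I$. Expanding $\Pi_{j+1}$ over cosets and tracing out the last $\C^r$ gives
\begin{equation}\label{eq:coset}
(j+1)\Tr_{\C^r}\Pi_{j+1}=(r+J_j)(\Pi_j\otimes I),\qquad(rd+j)\,\omega_{j+1}=(r+J_j)(\omega_j\otimes I).
\end{equation}
Since $(r+J_j)^2\succeq0$ and $\E\Tr\rho^2=(d+r)/(rd+1)\le2/r$, we also have, for $j\le4rd$,
\begin{equation}\label{eq:J}
r\preceq2(r+J_j)+J_j^2/r,\qquad\Tr[J_j^2(\omega_j\otimes I)]=jd+j(j-1)\E\Tr\rho^2\lesssim jd .
\end{equation}

Fix at most $\ell$ invariant operators $M_z\succeq0$ on $k$ copies with $\sum_zM_z\preceq I$. For $j\ge k$, let $A_{j,z}$ be the average of $M_z$ over its placements on $k$ out of $j$ copies. Define
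\[
\Delta_{j,z}=\sqrt{A_{j+1,z}}-\sqrt{A_{j,z}}\otimes I,\qquad\delta_j=\sum_z\Tr(\omega_{j+1}\Delta_{j,z}^2).
\]
We drop the index $z$ when it is fixed.

\begin{lemma}\label{lem:ent}
$\sum_{j\ge k}\delta_j\le\ln(\ell+1)$.
\end{lemma}

\begin{proof}
Let $h_j=-\sum_z\Tr(\omega_jA_{j,z}\ln A_{j,z})$. Concavity of $-x\ln x$ gives $0\le h_j\le\ln(\ell+1)$.

Fix $z$. Take a common eigenbasis $(e)$ of $\omega_{j+1}$ and $A_{j+1}$, and an eigenbasis $(e')$ of $A_j\otimes I$. As in~\cite{NS}, draw a pair with probability $\langle e|\omega_{j+1}|e\rangle|\langle e|e'\rangle|^2$. Let $y$ be the eigenvalue of $A_{j+1}$ at $e$, and $x$ that of $A_j\otimes I$ at $e'$. For any function $f$, the operator $\omega_{j+1}f(A_{j+1})$ is invariant, and the average of $A_j\otimes I$ over permutations is $A_{j+1}$. Hence $\E[xf(y)]=\E[yf(y)]$, and
\[
\E[x\ln x-y\ln y]=\E[x\ln(x/y)-x+y]\ge\E(\sqrt x-\sqrt y)^2=\Tr(\omega_{j+1}\Delta_j^2).
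\]
Summing over $z$ gives $h_{j+1}-h_j\ge\delta_j$.
\end{proof}

\subsection{Information in measurement outcomes}

\begin{proposition}\label{prop:avg}
Suppose $\kappa:=\kappa_d<r^2$. Every $\ell$-outcome measurement on $k$ copies satisfies
\[
\bar F:=\E\left[F(\cM,\rho)\,\mathbf 1\{\rho\text{ is balanced}\}\right]\lesssim kd\sqrt\kappa .
\]
\end{proposition}

\begin{proof}
Fix an outcome and $j\ge k$, and put $\theta=k/(j+1)$. Taking partial inner products on the first $j$ copies gives $\langle\psi^j|A_{j+1}|\psi^j\rangle=\theta Q+(1-\theta)p$. Hence
\[
k(Q-p)\psi=(j+1)\langle\psi^j|\big(\Delta_j\sqrt{A_{j+1}}+(\sqrt{A_j}\otimes I)\Delta_j\big)|\psi^{j+1}\rangle .
\]
The vectors $\phi=\sqrt{A_{j+1}}\psi^{j+1}$ and $\phi'=\sqrt{A_j}\psi^j$ are symmetric and have squared norm $p$. With $\xi=\langle\psi^j|\Delta_j|\phi\rangle\in\mathcal H$, we obtain
\begin{equation}\label{eq:split}
F(M,\rho)\le2(j+1)^2\left(\|\xi\|^2/p+\|\Delta_j\psi^{j+1}\|^2\right).
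\end{equation}
Let $y=\sum_x\|\Pi_{j+1}\Delta_j(\psi^j\otimes x)\|^2$, where $x$ ranges over an orthonormal basis of $\mathcal H$. Then $\E y\le\Tr(\Delta_j^2\Pi_{j+1})/\Tr\Pi_j$, so
\begin{equation}\label{eq:y}
\E\sum_zy_z\le\frac{rd+j}{j+1}\,\delta_j,\qquad\E\sum_z\|\Delta_{j,z}\psi^{j+1}\|^2=\delta_j .
\end{equation}

\emph{Large blocks: $k\ge r\sqrt\kappa$.} Since $\phi$ is symmetric, $\|\xi\|^2\le py$. Thus $\bar F\le4(j+1)(rd+j)\delta_j$ for all $j\ge k$. Divide by $(j+1)(rd+j)$ and sum over $j$. Lemma~\ref{lem:ent} gives
\[
\frac{\bar F}k\lesssim\frac{rd/k}{\ln(1+rd/k)}\ln\ell\le\frac{d/\sqrt\kappa}{\ln(1+d/\sqrt\kappa)}\ln\ell\lesssim d\sqrt\kappa ,
\]
where we used the monotonicity of $s/\ln(1+s)$ and~\eqref{eq:kappa}.

\emph{Small blocks: $k\le\kappa$.} Split each $M_z$ over the eigenspaces of $\Lambda$, and use subadditivity and~\eqref{eq:point} with $R=I$. For balanced $\rho$, Lemma~\ref{lem:Lambda} gives $F(\cM,\rho)\le k\Tr[\Lambda(\rho^{\otimes(k-1)}\otimes I)]\lesssim kd\sqrt k$.

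\emph{Intermediate blocks: $\kappa<k<r\sqrt\kappa$.} Here $w\le2\sqrt k$. In the same splitting, the eigenspaces with $\Lambda>2C_1w$ contribute at most $kd\cdot2C_1w2^{-m}\lesssim kd$, by Markov's inequality. We discard them, and from now on use $M_z$, $\bar F$ and the notation above for the truncated operators. These are supported where $\Lambda\lesssim\sqrt k$.

Let $j_*=4\max\{r\sqrt\kappa,\kappa\sqrt{d/r}\}$, so that $4k\le j_*\le4rd$. We claim that
\begin{equation}\label{eq:claim}
\bar F\lesssim d\sqrt k\,(j\delta_j+\kappa)\qquad\text{for }k\le j\le j_* .
\end{equation}
This suffices. By Lemma~\ref{lem:ent}, some $j$ in this range has $j\delta_j\lesssim\ln\ell/\ln(j_*/k)$. Also $d^2/\kappa\le(j_*/\kappa)^6$, so~\eqref{eq:kappa} gives
\[
\ln\ell\lesssim\kappa\ln(k/\kappa)+\kappa\ln(j_*/k)\lesssim\sqrt{k\kappa}\,\ln(j_*/k).
\]
We prove~\eqref{eq:claim} in two ranges of $j$.

Suppose first that $j\le4r\sqrt\kappa$. Let $G$ be the marginal of $\kb\phi\phi$ on the last $\C^r$. Then $\langle u|G|u\rangle=\langle\psi|(\theta Q+(1-\theta)p)\otimes\kb uu\,|\psi\rangle$. For balanced $\rho$, inequality~\eqref{eq:top} therefore gives
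\[
(j+1)\|G\|\le k\|\rho^{1/2}Q\rho^{1/2}\|+(j+1)p\|\rho\|\lesssim p\sqrt k .
\]
Row $i\in\{1,\dots,d\}$ of $\xi$ is the partial inner product of $\Delta_j(\psi^j\otimes|i\rangle)$ with $\phi$. The Schmidt decomposition of $\phi$ thus yields $\|\xi\|^2\le\|G\|\Tr[\Delta_j^2(\rho^{\otimes j}\otimes I)]$. From \eqref{eq:coset}, \eqref{eq:J} and $\sum_z\Delta_{j,z}^2\preceq4$,
\[
\sum_z\Tr[\Delta_{j,z}^2(\omega_j\otimes I)]\le\frac{2(rd+j)}r\delta_j+\frac4{r^2}\Tr[J_j^2(\omega_j\otimes I)]\lesssim d\delta_j+\frac{jd}{r^2}.
\]
Substitution in~\eqref{eq:split} gives $\bar F\lesssim d\sqrt k(j\delta_j+j^2/r^2)+j^2\delta_j$. This implies~\eqref{eq:claim}, because $j\le4r\sqrt\kappa\le4d\sqrt k$.

Suppose now that $j\le4\kappa\sqrt{d/r}$. Let $R$ project onto the sum of the ranges of $\rho$ and $Q\rho Q$, which has dimension at most $2r$. Choose an orthonormal basis $\mathcal B$ of $\operatorname{ran}R\otimes\C^r$ containing $\psi$, and put
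\[
q_j(x)=(j+1)\big\|\sqrt{A_{j+1}}\,\Pi_{j+1}(\psi^j\otimes x)\big\|^2 .
\]
For a unit vector $x\perp\psi$, the vector $\sqrt{j+1}\,\Pi_{j+1}(\psi^j\otimes x)$ is the uniform superposition over the positions of $x$. Taking its $k$-copy marginal shows that $q_j(x)=\theta q_{k-1}(x)+(1-\theta)p$. Also $q_j(\psi)=(j+1)p$. Hence $\theta q_{k-1}\le q_j$ on $\mathcal B$.

Next, $\sqrt{A_{j+1}}\,\Pi_{j+1}(\psi^j\otimes x)=\Pi_{j+1}\Delta_j(\psi^j\otimes x)+\Pi_{j+1}(\phi'\otimes x)$, and $(j+1)\|\Pi_{j+1}(\phi'\otimes x)\|^2=p+\langle\phi'|N_x|\phi'\rangle$. Together with~\eqref{eq:coset}, this gives
\[
\Tr[M(r+J_{k-1})(\rho^{\otimes(k-1)}\otimes R)]=\sum_{x\in\mathcal B}q_{k-1}(x)\le\frac2\theta\big((j+1)y+(2r^2+j)p\big).
\]
Since $M$ commutes with $J_{k-1}$, we may apply~\eqref{eq:J} and then~\eqref{eq:y} to get
\[
\E\sum_z\Tr(R_zQ_z)\lesssim\frac j{kr}\big(rd\,\delta_j+r^2+j\big)+\frac{kd}{r^2}.
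\]
By~\eqref{eq:point}, $\bar F\lesssim\sqrt k\,(dj\delta_j+jr+j^2/r+k^2d/r^2)$. Each of the last three terms in the parentheses is $O(d\kappa)$, which proves~\eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:na}]
The terms $r$ and $\sqrt t$ come from Fact~\ref{f:NZ}. The term $\ell/d$ is proved for all protocols in Proposition~\ref{prop:mu}.

For the last term, replace $r$ by $\max\{1,\lfloor r/C\rfloor\}$ with $C$ a large constant. If now $\kappa_d\ge r^2$, Fact~\ref{f:NZ} suffices. Otherwise $d\ge Cr$. With probability at least $1/2$, the singular values of a standard complex Gaussian $d\times r$ matrix are $\sqrt d\pm O(\sqrt r)$~\cite[Chapter 6]{AS}. So the random state $\rho$ is balanced with probability at least $1/2$.

In~\eqref{eq:fam}, take $U$ Haar-random and give $\Sigma$ the nonzero spectrum of $\rho$, conditioned on being balanced. For each fixed $X$, the state $\rho_X$ has the conditional law of $\rho$ and is independent of the measurements. Lemma~\ref{lem:vt}, inequality~\eqref{eq:IF} and Proposition~\ref{prop:avg} give $nd\sqrt{\kappa_d}/r\gtrsim d^2r/\eps^2$.
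\end{proof}

\section{Lower bounds for adaptive measurements}

The lower bound in Theorem~\ref{thm:ad} is the combination of Fact~\ref{f:NZ} with Propositions~\ref{prop:mu} and~\ref{prop:in}.

\subsection{Learning the support}\label{sec:supp}

Let $P$ project onto an $r$-dimensional subspace $V$, and let $\tr=r^{-k}\Tr$ on $k$ copies. For $B:V\to V^\perp$ put $L_B=\sum_iB_iP^{\otimes k}$. For unit vectors $u\in V$ and $v\in V^\perp$, write $L_{vu}=L_{\kb vu}$. Its range lies in that of the projector $\Gamma_v$ onto tensors with one factor equal to $v$ and the others in $V$. We have
\begin{equation}\label{eq:L}
\tr\Gamma_v=k/r,\qquad L_{vu}^\dagger L_{vu'}=\sum_i\kb u{u'}_i\,P^{\otimes k}.
\end{equation}

\begin{proposition}\label{prop:mu}
$\nad\gtrsim r^2d/(\eps^2\min\{\ell/d,\mu\})$.
\end{proposition}

\begin{proof}
Decreasing $r$ by a constant factor changes $\mu$ by at most a constant factor, so assume $r\le d/2$. Use~\eqref{eq:fam} with $\Sigma=I/r$, and write $\rho_X=P/r$. Tangent vectors have the form $(B+B^\dagger)/r$ with $B:V\to V^\perp$. Hence $\cI(\cM,X)\lesssim\sum_z\|S_z\|_F^2/p_z$, where $S_z=(k/r)P^\perp Q_zP$.

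Fix $z$, an integer $m\ge0$, and a singular value decomposition $S=\sum_as_a\kb{v_a}{u_a}$. Then $\|S\|_F^2=\tr(ML_S)$. Split $L_{v_au_a}=L_a'+L_a''$, where $L_a'=L_{v_au_a}\mathbf 1\{N_{u_a}\le m\}$. By Cauchy--Schwarz and~\eqref{eq:L},
\[
|\tr(ML_a')|^2\le\tr(M\Gamma_{v_a})\tr(ML_a'^\dagger L_a')\le mp\,\tr(M\Gamma_{v_a}).
\]
The operators $L''_a$ have orthogonal ranges, and
\[
\tr(L_a''^\dagger L_a'')=\eta:=\frac kr\Pr[\Bin(k-1,1/r)\ge m].
\]
Since $\tr(M^2P^{\otimes k})\le p$, it follows that $|\tr(M\sum_as_aL_a'')|^2\le p\eta\|S\|_F^2$.

Let $\Gamma$ be the sum of $\Gamma_v$ over an orthonormal basis of $V^\perp$. The two estimates give $\|S\|_F^2/p\le2m\tr(M\Gamma)+2\eta$. Summing over outcomes,
\[
\cI(\cM,X)\lesssim\frac kr\big(md+\ell\Pr[\Bin(k-1,1/r)\ge m]\big).
\]
The choice $m=0$ gives $k\ell/r$. For finite $t$, we may instead take $m=\lceil2e\mu\rceil$. With $x=r\beta/t$ we have $\mu r/t\ge1+x/\ln(2+x)\ge\frac12\sqrt{2+x}$. The tail probability is then at most
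\[
(et/(rm))^m\le(2+x)^{-m/2}\le e^{-\beta}\le d/\ell .
\]
Thus $\cI(\cM,X)\lesssim(k/r)\min\{\ell,\mu d\}$, and Lemma~\ref{lem:vt} applies.
\end{proof}

\subsection{Learning within the support}

\begin{proposition}\label{prop:in}
$\nad\gtrsim r^3/(\sqrt{\kappa_r}\,\eps^2)$.
\end{proposition}

\begin{proof}
By Fact~\ref{f:NZ} we may assume $\kappa:=\kappa_r<r^2$. Restrict to $\C^r$ and use the balanced states $\rho_X=\frac1r\left(\begin{smallmatrix}I&X^T\\X&I\end{smallmatrix}\right)$, with $b=\lfloor r/2\rfloor$ and $a=r-b$. By Lemma~\ref{lem:vt}, it suffices to prove $\cI(\cM,X)\lesssim k\sqrt\kappa$.

Write $\rho=\rho_X$ and $\tau_z=\rho^{1/2}Q_z\rho^{1/2}/p_z$. As in~\cite{KLMR}, $\dot p_z=kp_z\Tr[(\tau_z-\rho)\rho^{-1/2}\dot\rho\rho^{-1/2}]$, so
\[
\cI(\cM,X)\lesssim\Phi:=k^2\sum_zp_z\|\tau_z-\rho\|_F^2 .
\]
Put $\lambda_z=2w+\Tr(\Lambda M_z\rho^{\otimes k})/p_z$. Lemma~\ref{lem:Lambda} gives $\|\tau_z\|,\|\rho\|\le\lambda_z/k$ and, with Jensen's inequality, $\sum_zp_z\lambda_z^2\lesssim w^2$. As $\|\tau_z-\rho\|_1\le2$, we get $\Phi\lesssim kw$. This settles $k\le\kappa$.

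The state $\tau_z$ is the one-copy marginal of an invariant state dominated by $\rho^{\otimes k}/p_z$. Superadditivity of relative entropy therefore gives $k\,\mathrm D(\tau_z\|\rho)\le\ln(1/p_z)$. For $0\le x\le A$ and $0<y\le2/r$,
\[
x\ln\frac xy-x+y=(x-y)^2\int_0^1\frac{(1-s)\,\mathrm ds}{(1-s)y+sx}\ge(x-y)^2\,\frac{\ln(1+rA/4)}{2A}.
\]
Take $A=\lambda_z/k$ and sum over pairs of eigenvalues of $\tau_z$ and $\rho$, weighted by the squared overlaps of their eigenvectors. This yields $k^2\|\tau_z-\rho\|_F^2\lesssim\lambda_z\ln(1/p_z)/\ln(2+r^2/k)$.

For a random outcome, $\Pr[\ln(1/p_z)>\ln\ell+s]\le e^{-s}$, so $\sum_zp_z\ln^2(1/p_z)\lesssim\ln^2\ell$. By Cauchy--Schwarz,
\[
\frac\Phi k\lesssim\frac{\ln\ell}r\cdot\frac{1+r/\sqrt k}{\ln(2+r^2/k)} .
\]
The function $(1+s)/\ln(2+s^2)$ is within constant factors of the increasing function $(e+s)/\ln(e+s)$. So for $k\ge\kappa$ we may replace $k$ by $\kappa$ on the right, and~\eqref{eq:kappa} gives $O(\sqrt\kappa)$.
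\end{proof}

\subsection{Low accuracy}

Let $q=\lceil\ln(r\ell)\rceil$.

\begin{lemma}\label{lem:pred}
Let $x$ be an arbitrary random index into a finite set of rank-$r$ states $\rho_x=P_x/r$. Let the register $Y$ hold $j\ge1$ copies of $\rho_x$, with $j\le rd$. If $z$ is the outcome of an $\ell$-outcome measurement on $k$ further copies, then $I(x:z\mid Y)\lesssim q^2kd/j$.
\end{lemma}

\begin{proof}
If $k>j/(2eqd)$, use $I(x:z\mid Y)\le\ln\ell$. Otherwise $k\le\min\{r,j\}$. Define a POVM on $Y$ by $T_z=(1-1/r)A_{j,z}+1/(r\ell)$. Put $\sigma_z=\E_x[p_z(x)\rho_x^{\otimes j}]$ and $\sigma=\sum_z\sigma_z$. Nonnegativity of relative entropy and the Golden--Thompson inequality give
\[
\sum_z\Tr\sigma_z(\ln\sigma_z-\ln\sigma-\ln T_z)\ge-\ln\sum_z\Tr e^{\ln\sigma+\ln T_z}\ge0,
\]
with singular $\sigma$ handled by continuity. Hence $H(z\mid Y)\le-\sum_z\Tr(\sigma_z\ln T_z)$.

Fix $\rho=\rho_x=P/r$. Let $a_z$ and $b_z$ be the random values of the commuting observables $A_{j,z}$ and $T_z$ in the state $\rho^{\otimes j}$, so that $\E a_z=p_z$. As $H(z\mid x,Y)=H(z\mid x)$, it suffices to bound $\sum_z\E[p_z\ln(p_z/b_z)-p_z+b_z]$. We have $p_z/b_z\le r\ell$ and $s\ln s-s+1\lesssim(1+(\ln s)_+)(\sqrt s-1)^2$. So this sum is at most a constant times
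\begin{equation}\label{eq:hell}
q\sum_z\E(\sqrt{p_z}-\sqrt{b_z})^2\lesssim\frac qr+q\sum_{z:\,p_z\ge1/(r\ell)}\frac{\operatorname{Var}a_z}{p_z}.
\end{equation}
Here we used $\sum_z\E|a_z-b_z|\le2/r$, and $\E(\sqrt{p_z}-\sqrt{a_z})^2\le2p_z$ for the omitted outcomes.

Fix $z$ with $p\ge1/(r\ell)$, and let $Q^{(i)}=\Tr_{1,\dots,k-i}[M(\rho^{\otimes(k-i)}\otimes I)]$. Two independent random $k$-subsets of $\{1,\dots,j\}$ meet in $i$ points with probability at most $\binom ki(k/j)^i$. Expanding $A_j^2$ gives
\[
\operatorname{Var}a_z\le\sum_{i\ge1}\binom ki\Big(\frac kj\Big)^i\Tr[\rho^{\otimes i}(Q^{(i)})^2]
\le\sum_{i\ge1}\Big(\frac kj\Big)^i\,\Tr Q^{(i)}\cdot\max_\xi\tr(MZ_\xi).
\]
In the last expression $\xi$ is a unit vector in $V^{\otimes i}$, and $Z_\xi=\sum_{|S|=i}\kb\xi\xi_S$ acts on $V^{\otimes k}$. We used $\Tr(\omega Q^2)\le\|\omega^{1/2}Q\omega^{1/2}\|\Tr Q$.

Consider the trace of $\kb\xi\xi_{S_1}\cdots\kb\xi\xi_{S_q}$ over the factors in $S_1\cup\dots\cup S_q$. It is a contraction of $2q$ unit tensors in which every index joins two distinct tensors. By repeated use of Cauchy--Schwarz, its modulus is at most $1$. Therefore
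\[
\tr Z_\xi^q\le\sum_{S_1,\dots,S_q}r^{-|S_1\cup\dots\cup S_q|}=\E\binom{\Bin(k,1/r)}i^{q}\le\frac{(iq)^{iq}}{(i!)^q}\le(eq)^{iq},
\]
since the $s$th moment of a binomial variable of mean at most $1$ is at most $s^s$. H\"older's inequality and $0\preceq M\preceq I$ now give $\tr(MZ_\xi)\le p^{1-1/q}(eq)^i\le ep(eq)^i$.

Finally, $\sum_z\Tr Q_z^{(i)}=d^i$. The last sum in~\eqref{eq:hell} is thus at most $e\sum_{i\ge1}(eqkd/j)^i\lesssim qkd/j$, and $1/r\le d/j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
For bounded $r$, Fact~\ref{f:NZ} suffices. Suppose first that $r\le d/3$ and that a protocol identifies a uniform element $x$ of the packing in Fact~\ref{f:pack} with probability at least $1/2$. Fix the best seed, and let $z_1,z_2,\dots$ be the outcomes.

Let $Y$ hold $j=\lfloor crd\rfloor$ further copies, for a small constant $c$. Their purifications lie in the symmetric subspace, so $I(x:Y)\le\ln\binom{rd+j-1}j$. This is an arbitrarily small multiple of $rd$ when $c$ is small. Fano's inequality, the chain rule and Lemma~\ref{lem:pred}, applied to each posterior, give
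\[
\Omega(rd)\le I(x:Y)+\sum_iI(x:z_i\mid Y,z_{<i})\le I(x:Y)+O(nq^2/r).
\]
Hence $n\gtrsim r^2d/q^2$.

For the theorem, take the packing $(\sigma_x)$ of rank $\lfloor r/4\rfloor$ in dimension $d-1$, and the states $(1-C\eps)\kb00\oplus C\eps\,\sigma_x$. For a large constant $C$, learning such a state identifies $x$. Each copy can be simulated by a coin toss that uses a copy of $\sigma_x$ with probability $C\eps$. Stopping after $10C\eps n$ such uses costs at most $1/10$ in success probability. So $10C\eps n\gtrsim r^2d/q^2$.
\end{proof}

\section{Algorithms for quantum tomography}

\subsection{Nonadaptive measurements}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:na}]
Let $\ell'=\min\{\ell,d\}$. Choose a Haar-random basis, keep $\ell'-1$ of its vectors as outcomes, and merge the others into one outcome. A vector is reported with probability $(\ell'-1)/d$, and it is then distributed as an outcome of the uniform POVM. (This is the simulation idea of~\cite{ACT}.) By Fact~\ref{f:GKKT},
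\begin{equation}\label{eq:single}
\nna\lesssim r^2d^2/(\ell'\eps^2).
\end{equation}
This settles the case $\kappa_d=1$.

If $\kappa_d\ge2$, use the nonadaptive protocol of Fact~\ref{f:NZ} with blocks of size $k\le\min\{t,\kappa_d\}$. A POVM in finite dimension is a mixture of POVMs with finitely many outcomes~\cite{CDS}, and we make the elements of these invariant. If the nonzero elements satisfy a nontrivial relation $\sum_zc_zM_z=0$, then the POVM is a mixture of two POVMs of the form $((1+sc_z)M_z)_z$ with fewer nonzero elements. Invariant operators form a space of dimension $\binom{d^2+k-1}k\le\ell$. So every measurement is a mixture of $\ell$-outcome measurements, and the seed selects one of them.
\end{proof}

\subsection{A measurement tuned to a support}

Let $P$ project onto $V$, where $\dim V=r\le d/2$, and put $d'=d-r$. A \emph{probe} is a randomized $k$-copy measurement whose outcomes carry labels $B_z:V\to V^\perp$ with $\|B_z\|_F\le1$. Its mean label is given by the linear map $\cT(H)=\E\sum_z\Tr(M_zH)B_z$.

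\begin{lemma}\label{lem:probe}
If $g$ exceeds a universal constant, there is a probe with $k\le\min\{t,16r^2\}$ and at most $\ell$ outcomes such that:
\begin{enumerate}
\item conjugating the input by $U\oplus U'$ transforms the law of the label by $B\mapsto U'BU^\dagger$;
\item $\|\cT(H)\|_1\le\|H\|_1/\sqrt{d'}$ for Hermitian $H$;
\item the derivative of $\rho\mapsto\cT(\rho^{\otimes k})$ at $P/r$ is $\Delta\mapsto\gamma P^\perp\Delta P$, where $\gamma\gtrsim\sqrt{gk/(rd)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Parameters.} For a small constant $c$ and $g\ge1/c$, let $h=\lfloor cg\rfloor$ and $k_0=16h^2\le t$. If $t\ge16hr$, set $s=h$ and $m=0$. Otherwise set $s=\lceil k_0r/t\rceil$ and $m=h$. In both cases $h\le s\le r$, and $k:=\lceil k_0r/s\rceil\le\min\{t,16r^2\}$.

Fix an $s$-dimensional subspace $V_0\subseteq V$ with projector $P_0$. Let $\pi$ be a finitely supported distribution of unit vectors $u\in V_0$ for which $\E\kb uu^{\otimes(m+1)}$ has its Haar value. If $m=0$, an orthonormal basis serves. If $m=h$, Carath\'eodory's theorem gives a support of size at most $\binom{s+h}{h+1}^2\le(64ehr/t)^{4h}$. In that case $1+t/r\le17h$, so $h\le c\mu$ implies $h\le2c\beta/\ln(2+r\beta/t)$. For small $c$ the support therefore has size at most $(2+r\beta/t)^{4h}\le e^{8c\beta}$. Since $\ell/d\ge g\ge1/c$, in both cases $4d\,|\operatorname{supp}\pi|+1\le\ell$.

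\emph{The measurement.} Work first on $(V_0\oplus V^\perp)^{\otimes k_0}$, and use the notation of Section~\ref{sec:supp} with $V_0,s,k_0$ in place of $V,r,k$. For $v$ in an orthonormal basis of $V^\perp$, put
\[
A_u=\binom{N_u}mP_0^{\otimes k_0},\qquad Z=\Omega_m\Big/\binom{s+m-1}m,\qquad Y_v=\E_uL_{vu}A_uL_{vu}^\dagger .
\]
Then $\E_uA_u=ZP_0^{\otimes k_0}$. The operator $Z$ commutes with $A_u$, $L_{vu}$ and $Y_v$, and so $A_u$ and $Y_v$ vanish on its kernel. For $\zeta\in\{\pm1,\pm\mathrm i\}$ define
\[
K_{uv\zeta}=\big((d'Z)^{-1/2}+\zeta Y_v^{-1/2}L_{vu}\big)A_u^{1/2},\qquad M_{uv\zeta}=\tfrac14\pi(u)K_{uv\zeta}K_{uv\zeta}^\dagger ,
\]
with label $\zeta\kb vu$. This interferes two pretty good measurements~\cite{HW}. The cross terms cancel in the sum, so $\sum M_{uv\zeta}\preceq P_0^{\otimes k_0}+\sum_v\Gamma_v\preceq I$. Add one outcome with label $0$. The mean label is
\[
\cT_0(H)=\frac1{\sqrt{d'}}\sum_v\E_u\Tr\big(Z^{-1/2}A_uL_{vu}^\dagger Y_v^{-1/2}H\big)\,\kb vu .
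\]
For $\|W\|\le1$, we have $\Tr(W^\dagger\cT_0(H))=\Tr(H\sum_{u,v}C_{uv}D_{uv}^\dagger)/\sqrt{d'}$, where
\[
C_{uv}=\sqrt{\pi(u)}\,\langle u|W^\dagger|v\rangle Z^{-1/2}A_u^{1/2},\qquad D_{uv}=\sqrt{\pi(u)}\,Y_v^{-1/2}L_{vu}A_u^{1/2}.
\]
Both $\sum C_{uv}C_{uv}^\dagger$ and $\sum D_{uv}D_{uv}^\dagger$ are at most $I$. Hence $\cT_0$ has property 2.

The derivative of the polynomial $\cT_0(\rho^{\otimes k_0})$ at $P_0/s$, in a direction $B:V_0\to V^\perp$, is $\cT_0(s^{1-k_0}L_B)$. Fix any $v$ and write $Y=Y_v$. As a complex-linear map of $B$, this derivative has trace
\begin{equation}\label{eq:resp}
s\sqrt{d'}\,\tr(Y^{1/2}Z^{-1/2})\ge s\sqrt{d'}\,\frac{(\tr Y)^2}{\sqrt{\tr(Y^2)\tr(YZ)}}.
\end{equation}
The inequality follows from Jensen and Cauchy--Schwarz in a joint eigenbasis of $Y$ and $Z$, weighted by the eigenvalues of $Y$.

\emph{Moments.} By the choice of $\pi$, we may compute these traces with independent Haar vectors $u,u'$. Let $f_a=\binom{k_0}as^{-a}$, with $f_a=0$ for $a<0$, and let $f=f_m$. Note that $f_{a-1}\le(s/h)f_a$ for $a\le h$. On $k_0$, $k_0-1$ or $k_0-2$ copies of $V_0$, with normalized trace, we have
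\begin{equation}\label{eq:pair}
\E\Big[|\langle u|u'\rangle|^{2\iota}\tr\binom{N_u}a\binom{N_{u'}}{a'}\Big]\le4s^{-\iota}f_af_{a'}\qquad(a,a'\le h+1,\ \iota\in\{0,1\}).
\end{equation}
To see this, expand both binomials as sums over subsets. A pair of subsets meeting in $i$ points contributes $s^{i-a-a'}\E|\langle u|u'\rangle|^{2(i+\iota)}\le(i+1)!\,s^{-a-a'-\iota}$. The fraction of such pairs is at most $2^{-i}/i!$, because $aa'\le(k_0-2)/2$. Finally, $\sum_i(i+1)2^{-i}=4$.

From $N\binom Nm=m\binom Nm+(m+1)\binom N{m+1}$, together with \eqref{eq:L} and~\eqref{eq:pair},
\[
\tr Y=\Big(m+\frac{k_0-m}s\Big)f\in[hf,17hf],\qquad\tr(YZ)\le4f\tr Y .
\]
Also $\tr Y^2=\sum_{i,i'}\E\tr(A_u\kb u{u'}_iA_{u'}\kb{u'}u_{i'})$. Expand $A_u$ and $A_{u'}$ over subsets. Whether or not the subsets contain $i$ and $i'$, these factors contribute $1/s$ if $i=i'$, and $|\langle u|u'\rangle|^2/s^2$ otherwise. Applying~\eqref{eq:pair} to the remaining factors gives
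\[
\tr Y^2\le\frac{4k_0}s(f_m+f_{m-1})^2+\frac{4k_0^2}{s^3}(f_m+2f_{m-1}+f_{m-2})^2\lesssim sf^2 .
\]
So the trace in~\eqref{eq:resp} is $\Omega(\sqrt{sd'h^3})$.

\emph{From $V_0$ to $V$.} Given $k$ copies, test each for membership in $V_0\oplus V^\perp$. Apply the measurement above to the first $k_0$ that pass, or return label $0$ if there are too few. The results of the tests are not reported. This is a single POVM with at most $\ell$ outcomes, and it retains property 2.

At $P/r$, enough copies pass with probability $\Pr[\Bin(k,s/r)\ge k_0]\ge1/2$. A direction $B:V_0\to V^\perp$ does not affect this probability, and conditioning on passing multiplies $B$ by $r/s$. The trace of the derivative is thus multiplied by at least $r/(2s)$.

Lastly, conjugate the input by a Haar-random $U\oplus U'$ and undo this rotation on the label. This gives property 1, and preserves both property 2 and the trace. By Schur's lemma the derivative becomes $\Delta\mapsto\gamma P^\perp\Delta P$, with $\gamma rd'\gtrsim(r/s)\sqrt{sd'h^3}$. Since $h^2/s\gtrsim k/r$ and $h\gtrsim g$, property 3 follows.
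\end{proof}

\subsection{Adaptive measurements}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:ad}]
Embedding in $\C^{2d}$ changes $g$ by at most a constant factor, so assume $r\le d/2$. If $g=O(1)$, use~\eqref{eq:single}. Otherwise $\ell\ge d$ and Lemma~\ref{lem:probe} applies. It suffices to achieve error $O(\eps)$, with each step below failing with small constant probability.

Let $\delta=\sqrt g\,\eps$. By~\eqref{eq:single}, $O(r^2d/(g\eps^2))$ copies give a state $\sigma$ of rank at most $r$ with $\|\rho-\sigma\|_1\le\delta$. Choose an $r$-dimensional $V$ containing its support. The assumption on $\eps$ gives $rk\delta\le1$. We estimate the blocks of $\rho$ separately.

\emph{The block $P^\perp\rho P^\perp$.} Its trace $\alpha$ is at most $\delta\le1/r$. Measure $Crd/\eps^2$ copies using $P$ together with a fresh Haar-random basis of $V^\perp$. This estimates $\alpha$ to within $\eps$. If $\alpha\ge\eps$, it also yields at least $Crd\alpha/(2\eps^2)\ge Cr^2d\alpha^2/(2\eps^2)$ outcomes of the uniform POVM on the normalized block. Fact~\ref{f:GKKT} then estimates that state to within $\eps/\alpha$. The estimated weight times the estimated state has error $O(\eps)$. This is also true when $\alpha<\eps$, whichever state is returned.

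\emph{The block $P\rho P$.} A channel on each copy produces the state $P\rho P+\alpha P/r$ on $V$. Theorem~\ref{thm:na}, applied in dimension $r$, learns it from $O((r^2d/g+r^3/\sqrt{\kappa_r})/\eps^2)$ copies. Subtract the estimate of $\alpha P/r$.

\emph{The block $P^\perp\rho P$.} Let $K=(I+r\sigma)^{-1/2}$, and apply to each copy the channel
\[
\mathcal E(H)=KHK+\Tr[(I-K^2)H]\,\frac{PK^2}{\Tr(PK^2)} .
\]
Since $P/r-K\sigma K=PK^2/r$, we have $\mathcal E(\sigma)=P/r$. Thus $\mathcal E(\rho)=P/r+\Delta$, with $\|\Delta\|_1\le\delta$ and $P^\perp\Delta P=P^\perp\rho PK$. Run the probe on copies of $\mathcal E(\rho)$, and convert its label $B$ to $\hat B=\gamma^{-1}BK^{-1}$.

The terms of $(P/r+\Delta)^{\otimes k}$ of degree at least two in $\Delta$ have total trace norm at most $(1+\delta)^k-1-k\delta\le k^2\delta^2$. The constant term is annihilated by $\cT$, by property 1. Properties 2 and 3 therefore give
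\[
\|\E\hat B-P^\perp\rho P\|_1\le\frac{\sqrt{1+r}\;k^2\delta^2}{\gamma\sqrt{d'}}\lesssim rk^{3/2}\sqrt g\,\eps^2\lesssim r^{9/2}\eps^2\le\eps .
\]
On input $P/r$, property 1 gives $\E B^\dagger B\preceq P/r$, and so $\E\|BK^{-1}\|_F^2\le\Tr(P+r\sigma)/r=2$. Changing the input to $\mathcal E(\rho)$ adds at most $(1+r)k\delta\le2$.

We have $\|\cdot\|_1\le\sqrt r\,\|\cdot\|_F$ for maps from $V$. So the average of $\lceil r/(\gamma\eps)^2\rceil$ independent copies of $\hat B$ has expected trace norm error $O(\eps)$, and Markov's inequality applies. This step uses $O(r^2d/(g\eps^2))$ copies of $\rho$. The fourth block is the adjoint of this one.
\end{proof}

\section{Open problems}

For $t=\infty$, $rd\le\ell\le\mathrm{poly}(d)$ and $r\le\sqrt d$, the quantity $\eps^2\nad$ falls from $\widetilde\Theta(r^2d)$ at constant accuracy to $\Theta(rd)$ at accuracy $\eps_0r^{-5}$. What is its value in between? In particular, is the unrestricted rate already attainable at $\eps\approx1/r$? It would also be interesting to remove the logarithms from Theorem~\ref{thm:low} for polynomial $\ell$, and to know whether the measurement of Lemma~\ref{lem:probe} has small circuits.

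\end{document}
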